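# Efficient Exploration-Exploitation under Corrupted Dynamics: A Corruption Costs $\sqrt S$

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce AUDIT, a polynomial-time algorithm that learns a weakly communicating Markov decision process (MDP) along a single trajectory while an adversary corrupts its rewards and transitions. The learner knows a bound $c$ on the optimal bias span. The adversary fixes in advance how much it may corrupt each step, for an unknown total $C$, and is otherwise adaptive. With $S$ states and $A$ actions, AUDIT has regret $\widetilde O\big(c\sqrt S\,(C+(S^2A)^{1/3}T^{2/3})\big)$, and a variant has regret $\widetilde O\big(c\min\{S,\sqrt{SA}\}(C+S\sqrt{AT})\big)$. The best previous bounds charge $SA$ per unit of corruption, even in episodic MDPs. We also prove a lower bound of $\widetilde\Omega(\min\{T,\,c\sqrt S\,C,\,A\sqrt{cT}\})$ for large action sets. Hence $c\sqrt S$ is the optimal price of a corruption for learners whose sample complexity is subquadratic in $A$. Finally, we show that no bound of the form $\mathrm{poly}(S,A,c)\sqrt T+o(cS^{1/3})\,C$ is achievable.

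## 1. Introduction

A reinforcement learning (RL) agent that is never reset has to gather information and reward along the same trajectory. Its performance is measured by its regret against an optimal policy (Jaksch et al., 2010). Bartlett and Tewari (2009) showed that the regret can be controlled by a bound $c$ on the span of the optimal bias. Fruit et al. (2018) made this approach tractable with SCAL, which truncates value iteration and has regret $\widetilde O(cS\sqrt{AT})$. The minimax rate $\sqrt{cSAT}$ has since been reached up to logarithms (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). These results assume that every observation comes from one fixed MDP.

Some restriction on the environment is needed, since arbitrary transitions make learning exponentially hard (Tian et al., 2021). The standard compromise lets an adversary deviate from a nominal MDP by a total amount $C$, and asks how much regret each unit of $C$ must cost. In bandits the price is a constant (Auer et al., 2002). For episodic MDPs the question was raised by Lykouris et al. (2021) and pursued by Chen et al. (2021), Wei et al. (2022) and Jin et al. (2023). Ignoring factors of the horizon, the best price that we know of with a polynomial leading term is $SA$ (Wu et al., 2021; Wei et al., 2022). Wu et al. (2021) proved that this is tight when the adversary decides whether to corrupt after seeing the learner's action. For an adversary that commits beforehand, the whole range from $1$ to $SA$ has, to our knowledge, remained open. In linear bandits, committing beforehand is known to save the square root of the dimension (Liu et al., 2024; see also Lattimore et al., 2020). Those arguments rely on known features and on the ability to repeat an experiment, and a continuing MDP offers neither.

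In this paper, we show that the price is $c\sqrt S$, in the setting of SCAL and with an efficient algorithm. At most $\sqrt S$ states can each receive more than $C/\sqrt S$ corruption, so a small bonus protects all the others. The few heavily corrupted states are handled by *audits*, which are visits made at random times. Planning for all possible sets of corrupted states would be a combinatorial problem. We avoid it with a two-sided truncation of value iteration, CLIPOPT, under which $S$ single-state problems are optimistic *on average*. We complement the algorithm with lower bounds built from low-degree polynomials.

## 2. Preliminaries

The nominal MDP is weakly communicating, with $S$ states, $A$ actions and rewards in $[0,1]$. The *model* of a state-action pair is $m(s,a)=(r(s,a),p(\cdot|s,a))$, where $r$ is the mean reward. The optimal gain $g^*$ and bias $h^*$ satisfy
$$g^*+h^*(s)=\max_a\{r(s,a)+p(\cdot|s,a)^{\mathsf T}h^*\}.\tag{1}$$
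We let $\pi^*(s)$ be a maximizing action. We assume $sp\{h^*\}\le c$ for a known $c\ge1$, and we translate $h^*$ so that its values lie in $[2c,3c]$.

The distance between two models is $\|m-m'\|=\max\{|r-r'|,\frac12\|p-p'\|_1\}$. If $V\ge1$ and $sp\{v\}\le V$, then
$$|r+p^{\mathsf T}v-r'-p'^{\mathsf T}v|\le 2V\|m-m'\|.\tag{2}$$

**Definition 1.** A *schedule* is a sequence $\varepsilon_1,\dots,\varepsilon_T\in[0,1]$ fixed before the interaction, and $C=\sum_t\varepsilon_t$. At step $t$ the adversary sees the whole past. For every action $a$, it chooses a law of the reward $r_t\in[0,1]$ and the next state whose model is within $\varepsilon_t$ of $m(s_t,a)$.

Every obliviously chosen sequence of MDPs is of this form. A step with $\varepsilon_t=1$ is entirely under the adversary's control.

**Learning problem.** The learner knows $S$, $A$, $c$, $T$ and a confidence level $\delta\in(0,1)$. Its regret is $\Delta(T)=Tg^*-\sum_{t\le T}r_t$. By (1) and (2), no strategy earns more than $Tg^*+c+2cC$ in expectation. Our upper bounds therefore also hold against the best strategy for the corrupted environment.

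For the upper bounds we assume $T\ge\max\{4,S^2A\}$, as they are trivial otherwise. We write $L=10\ln(2SAT/\delta)\ge20$.

## 3. Optimistic Exploration-Exploitation under Corruption

### 3.1 Confidence radii

We partition the state-action pairs into $d$ *cells*. At each step the learner selects an intended action $\bar a_t$, and the step *visits* the cell containing $(s_t,\bar a_t)$. We use two designs.

- **Pair design.** Each pair is a cell. The learner plays $\bar a_t$ and records the outcome as a sample of $(s_t,\bar a_t)$. Here $d=SA$, and we set $\theta=0$ and $\vartheta=1$.
- **State design.** The pairs sharing a state form a cell. With probability $\theta=(S^2A/T)^{1/3}$, the learner plays a uniformly random action and records a sample of the pair played. Otherwise it plays $\bar a_t$ and records nothing. Here $d=S$, and we set $\vartheta=\theta/A$.

In both designs, a visit to a cell yields a sample of any given pair in that cell with probability $\vartheta$. Define
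$$k=\min\{S,\lceil\sqrt d\rceil\},\qquad B_0=\sqrt{SdT/\vartheta}+\theta T .$$
Thus $B_0=S\sqrt{AT}$ in the pair design, and $B_0=2(S^2A)^{1/3}T^{2/3}$ in the state design.

Let $\mathcal F_t$ contain everything up to the choice of $\bar a_t$ and of the adversary's laws at step $t$. Define
$$\mathrm{rad}(M,W)=\min\Big\{1,\ 6\sqrt{\tfrac{2SL}{\vartheta M}}+\tfrac{2W}{M}\Big\},\qquad \mathrm{rad}(0,W)=1.$$

**Lemma 1.** *Fix a pair in a cell $e$. Let $w_t\in[0,1]$ be $\mathcal F_t$-measurable weights that vanish unless step $t$ visits $e$. With probability at least $1-Te^{-L}$, at all times, the $w$-weighted empirical model of the pair is within $\mathrm{rad}(\sum_t w_t,\sum_t w_t\varepsilon_t)$ of its nominal model.*

An empirical model with no samples is chosen arbitrarily.

As in UCRL2 (Jaksch et al., 2010), estimates are frozen during *epochs*. An epoch ends as soon as one of the counters $\sum_t w_t$ maintained by the algorithm reaches the larger of $1$ and twice its value at the start of the epoch.

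**Lemma 2.** *Let $M_{(t)}$ be the value of a counter at the start of the epoch containing $t$, and let $M$ be its final value. For every $W\ge0$,*
$$\sum_t w_t\,\mathrm{rad}(M_{(t)},W)\le 36\sqrt{2SLM/\vartheta}+6LW .$$

Both lemmas are proved in App. A.

### 3.2 A relaxation of optimism

Suppose for now that a budget $B\ge C$ is known. Let $N_e$ count the visits to cell $e$, and let $\widehat m=(\widehat r,\widehat p)$ be the unweighted empirical model. Plain optimism gives every cell the radius $\mathrm{rad}(N_e,B)$. By Lem. 2 this contributes about $cdB$ to the regret, because the whole budget is paid once per cell.

We use the smaller radius $\mathrm{rad}(N_e,\beta)$, where $\beta=B/k$ if $k<S$, and $\beta=0$ if $k=S$. In both cases $d\beta\le kB$. Call a cell *heavy* if the corruption summed over its visits exceeds $\beta$. At most $k$ heavy cells contain a pair $(s,\pi^*(s))$. For $k<S$ this follows from the budget, and for $k=S$ it holds because there are only $S$ such pairs.

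To deal with heavy cells, we keep a second estimate $\widetilde m$ that uses only the samples collected while the cell is being audited. Its counter is $M_e$, and its weights are specified in Sec. 6. Let $\bar n$ be the largest power of two not exceeding $\sqrt{T/d}$. We will show that $\widetilde m$ has error at most
$$\rho_e=\mathrm{rad}(M_e,B'),\qquad B'=LB/d+2L\bar n .$$
The idea of diluting corruption by random subsampling is due to Lykouris et al. (2018).

The bonus of a pair in cell $e$ is
$$b(s,a)=2c\Big[\mathrm{rad}(N_e,\beta)+\big(\|\widehat m(s,a)-\widetilde m(s,a)\|-\rho_e\big)_+\Big].\tag{3}$$
The second term is the part of the error of $\widehat m$ that the audits have exposed. Indeed, if $\|\widetilde m-m\|\le\rho_e$, the triangle inequality gives
$$\|\widehat m-m\|-2\rho_e\ \le\ \big(\|\widehat m-\widetilde m\|-\rho_e\big)_+\ \le\ \|\widehat m-m\| .\tag{4}$$

## 4. The Price of a Corruption

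An adversary with a fixed schedule cannot wait for the learner to reach an important state. It can, however, *steer* the learner there along transitions that look natural.

**Example 1.** In an initial state, each action is a polynomial $f$ of degree at most $j$ over $\mathbb F_q$. It leads to the state $(x,f(x))$ for a uniformly random $x$. There the learner takes a second action, and with a small probability suffers a catastrophe that costs about $c$ reward. On the graph of a secret polynomial, one secret action has a lower risk.

A wrong polynomial meets the secret graph with probability at most $j/q$. On the rare rounds that it controls, the adversary can steer the learner to such a meeting point and supply the missing catastrophes. The secret then shows only when both actions are guessed together, which takes about $A^2$ attempts.

**Theorem 3.** *Let $q\ge3$ be prime. Each of the following families has a parameter $H$. Let $c\ge2H$ and $B\ge2H$, and let $T$ be a multiple of $H$. For every algorithm, even one that knows $B$, there are an MDP in the family with $sp\{h^*\}\le c$ and an adversary with $C\le B$ for which the stated bound holds.*

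1. *For $1\le j<q$, with $S=q^2+3$, $A=q^{j+1}$ and $H=2$,*
$$\mathbb E\,\Delta(T)=\Omega\big(\min\{T,\ c\sqrt S\,B/j,\ A\sqrt{cT}\}\big).$$
2. *For a power of two $G\in[2,q]$, with $S=\Theta(q^2G)$, $A=2$ and $H=O(\log S)$,*
$$\mathbb E\,\Delta(T)=\Omega\big(\min\{T,\ c\sqrt{S/G}\,B/\log S,\ \sqrt{GcST}\}\big).$$
3. *For $j\ge1$ and $q\ge10j^2$, with $S=\Theta(jq^3)$, $A=q^j$ and $H=2j+1$,*
$$\mathbb E\,\Delta(T)=\Omega_j\big(\min\{T,\ cS^{1/3}B,\ \sqrt{cA^jT}\}\big).$$

The proof is in App. D. Part 1 forces a price $\widetilde\Omega(c\sqrt S)$ on any learner whose sample complexity is polynomial in $S$ and has exponent below $2$ in $A$. Part 2 forces the same price with two actions, on any learner whose leading term is minimax up to logarithms. Part 3, with $j$ large, shows that no polynomial leading term allows a dimension-free price.

## 5. Planning with CLIPOPT

### 5.1 Truncated value operators

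CLIPOPT receives a target gain $\bar g\in[0,1]$. It solves one *main* problem, indexed by $0$, and one problem for each cell $e$. Set $U=3kc$, $u^0=0$, and
$$u^e(s,a)=4kc\,\rho_e\,\mathbb 1\{(s,a)\in e\}.$$

**Definition 2.** For $e=0$ and for every cell $e$, let $v^e_0=3c$. For $1\le n\le\bar n$, let
$$q^e_n(s,a)=\widehat r(s,a)-\bar g+b(s,a)+u^e(s,a)+\widehat p(\cdot|s,a)^{\mathsf T}v^e_{n-1},$$
$$v^e_n(s)=\min\big\{U,\ \max\{0,\ \max_a q_n^e(s,a)\}\big\}.$$

This takes $O(d\bar nS^2A)$ arithmetic operations. The upper truncation controls the span, as in Fruit et al. (2018). The lower truncation is what allows us to average over problems.

### 5.2 Optimism guarantees

None of these problems needs to be optimistic on its own.

**Lemma 4.** *Assume that $\bar g\le g^*$ and that $\|\widetilde m-m\|\le\rho_e$ on every cell $e$. Let $K$ be a set of $k$ cells. Assume that each pair $(s,\pi^*(s))$ in a cell $e\notin K$ satisfies $\|\widehat m-m\|\le\mathrm{rad}(N_e,\beta)$. Then $\frac1k\sum_{e\in K}v^e_n\ge h^*$ for all $n\le\bar n$.*

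*Proof.* The claim holds for $n=0$. Assume it for $n-1$ and fix $s$. If $v^e_n(s)=U$ for some $e\in K$, then the average is at least $U/k=3c\ge h^*(s)$, because the other terms are nonnegative.

Otherwise $v^e_n(s)\ge q^e_n(s,\pi^*(s))$ for all $e\in K$. At the pair $(s,\pi^*(s))$ we have
$$b+\tfrac1k\textstyle\sum_{e\in K}u^e\ge2c\|\widehat m-m\|.$$
This follows from the hypothesis if the cell of the pair is outside $K$, and from (4) if it is in $K$. By the induction hypothesis, (2) and (1), the average is at least
$$\widehat r-\bar g+2c\|\widehat m-m\|+\widehat p^{\mathsf T}h^*\ \ge\ r-g^*+p^{\mathsf T}h^*=h^*(s).\qquad\square$$

**Lemma 5.** *The difference $D^e_n=v^e_n-v^0_n$ takes values in $[0,U]$. If $a$ maximizes $q^e_n(s,\cdot)$, then*
$$D^e_n(s)\le u^e(s,a)+\widehat p(\cdot|s,a)^{\mathsf T}D^e_{n-1}.$$

*Proof.* Nonnegativity follows by induction from $u^e\ge0$. The truncation is monotone and $1$-Lipschitz, so $D^e_n(s)\le q^e_n(s,a)-q^0_n(s,a)$. $\square$

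Thus, whenever the main problem is too pessimistic, the cells of $K$ promise a large extra bonus. By following their policies, the learner either collects audit samples or runs into errors of $\widehat m$. Both can happen only a limited number of times.

## 6. Learning with AUDIT

The core of AUDIT is a *trial*, which tries to earn $\bar g$ per step under a budget $B$. Set
$$E=300\,kcL^2(B+B_0),\qquad R=10EL.$$

> **Run$(e,n)$.** For $i=n,\dots,1$: stop if $v^e_i(s_t)=0$; otherwise take a step with $\bar a_t\in\arg\max_aq^e_i(s_t,a)$, and stop if this step ends the epoch.
>
> **Trial$(\bar g,B)$.** Start with no data and with $\omega_e=1/(4d)$ for every cell. Repeat:
>
> 1. If an epoch begins, update the estimates and call CLIPOPT.
> 2. Let $n\le\bar n$ be the largest power of two with $v^0_n(s_t)\ge c$.
> 3. If $n=\bar n$, or if an audit of level $n$ was launched at a time in $(t-n,t]$, execute Run$(0,n)$.
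> 4. Otherwise launch an *audit of level $n$*:
>    - Record $D^e=D^e_{2n}(s_t)$ for all cells.
>    - Draw cell $e$ with probability $\omega_e$, and no cell with the remaining probability.
>    - If $e$ is drawn, execute Run$(e,2n)$. Its visits to $e$ enter $M_e$ and $\widetilde m$ with weight $1/(4d\omega_e)$.
>    - Multiply every $\omega_e$ by $1+D^e/(4E)$, unless this would make $\sum_e\omega_e>1$.
>
> The trial *fails* as soon as its *deficit* $\sum_t(\bar g-r_t)$ exceeds $R-1$.

Step 2 is well defined because $v^0_1\ge3c-1\ge c$. The audit weights lie in $[0,1]$ because $\omega_e$ never decreases.

**Lemma 6.** *If $\bar g\le g^*$ and $C\le B$, then with probability at least $1-7SATe^{-L}$ the trial does not fail within $T$ steps.*

The proof is in App. B. AUDIT wraps trials in two loops, described in App. C. The first searches for $g^*$. The second removes the need to know $B$, by adapting the model selection scheme of Wei et al. (2022) to a single trajectory.

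**Theorem 7.** *AUDIT runs in time polynomial in $S$, $A$ and $T$, and does not need to know $C$. For every weakly communicating MDP with $sp\{h^*\}\le c$ and every adversary as in Def. 1, with probability at least $1-\delta$,*
$$\Delta(T)=O\big(kcL^7(C+B_0)\big).$$
*That is,*
$$\Delta(T)=\widetilde O\Big(c\sqrt S\,\big(C+(S^2A)^{1/3}T^{2/3}\big)\Big)\quad\text{in the state design,}$$
$$\Delta(T)=\widetilde O\Big(c\min\{S,\sqrt{SA}\}\,\big(C+S\sqrt{AT}\big)\Big)\quad\text{in the pair design.}$$

For the sizes in part 1 of Thm. 3, the minimax regret is therefore $\widetilde\Theta(c\sqrt S\,C)$ whenever
$$(S^2A)^{1/3}T^{2/3}\ \le\ C\ \le\ \frac{\min\{T,A\sqrt{cT}\}}{c\sqrt S}.$$
This range is nonempty, for instance, when $A\ge c^3S^{7/2}$ and $T=A^2$.

The episodic literature lets the adversary choose the corruption of each episode adaptively, before that episode starts. The improvement carries over to this model.

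**Corollary 8.** *Consider an episodic MDP whose $S$ states form $H$ layers, played for $T\ge dH^2$ steps. Let the adversary choose the $\varepsilon_t$ of an episode at its start, as a function of the past, subject to a known total budget $B$. With probability at least $1-\delta$, a variant of the trial has regret $\widetilde O(kH(B+B_0))$ with respect to the nominal optimal values.*

Some commitment by the adversary is necessary.

**Proposition 9.** *Let $C\le B$ with $B$ known. If the schedule is chosen online, the following bounds hold. The lower bounds assume $4\le S\le A$, $c\ge4$ and $T$ even.*

| $\varepsilon_t$ is chosen | Achievable regret | Unavoidable regret |
|---|---|---|
| after seeing $s_t$ | $\widetilde O\big(cSB+c(S^2A)^{1/3}T^{2/3}\big)$ | $\Omega(\min\{T,cSB\})$ |
| after seeing $s_t$ and $a_t$ | $\widetilde O\big(cSAB+cS\sqrt{AT}\big)$ | $\Omega(\min\{T,cSAB\})$ |

The second row is the continuing analogue of the result of Wu et al. (2021). Both statements are proved in App. E.

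## 7. Conclusion

We determined how much a corruption costs a span-constrained learner. The price is $cSA$ if the adversary times its attacks on actions, and $cS$ if it times them on states. If it fixes its schedule in advance, the price is $c\sqrt S$ for learners whose sample complexity is subquadratic in $A$. This last price is attained in polynomial time, without resets, mixing assumptions or knowledge of $C$.

Three gaps remain. The terms of Thm. 7 that do not involve $C$ are larger than the minimax rate $\sqrt{cSAT}$. The price $c\sqrt S$ comes with a $T^{2/3}$ term, while our $\sqrt T$ bound has this price only for bounded $A$. Finally, if arbitrary polynomial sample complexity is allowed, we only know that the exponent of $S$ lies between $1/3$ and $1/2$.

## Index of the Appendix

- App. A: concentration and confidence radii (Lem. 1 and 2).
- App. B: analysis of one trial (Lem. 6).
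- App. C: unknown gain and unknown budget (Thm. 7).
- App. D: lower bounds (Thm. 3).
- App. E: other adversaries (Cor. 8 and Prop. 9).

## A. Confidence radii (proofs of Lem. 1 and 2)

We use a standard form of Freedman's inequality. Let $X_t\in[-1,1]$ be adapted, and let $\mathbb E_t$ denote expectation given the past. For $\lambda\in(0,1]$, with probability at least $1-e^{-z}$, all partial sums satisfy
$$\sum(X_t-\mathbb E_tX_t)\le\lambda\sum\mathbb E_tX_t^2+z/\lambda.\tag{5}$$
This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and Ville's inequality.

Taking $\lambda=1/2$, each of the following holds with probability at least $1-e^{-L}$ when $X_t\in[0,1]$:
$$\sum X_t\le\tfrac32\sum\mathbb E_tX_t+2L,\qquad \sum\mathbb E_tX_t\le2\sum X_t+4L.\tag{6}$$
Taking $\lambda=T^{-1/2}$, with the same probability, sums of at most $T$ terms satisfy
$$\sum(X_t-\mathbb E_tX_t)\le2L\sqrt T.\tag{7}$$

**Proof of Lem. 1.** Let $\Lambda=2SL$, $M=\sum w_t$ and $W=\sum w_t\varepsilon_t$. If $\vartheta M<36\Lambda$, the radius is $1$ and there is nothing to prove.

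Let $Z_t$ indicate that step $t$ is a sample of the pair. Let $f_t$ be either the reward or the indicator that the next state lies in a fixed set, and let $\bar f$ be its nominal mean. The variables $w_tZ_t$ and $w_tZ_t(f_t-\bar f)$ have conditional second moment at most $\vartheta w_t$. The first has conditional mean $\vartheta w_t$. The second has conditional mean at most $\vartheta w_t\varepsilon_t$ in absolute value.

Apply (5) with $z=\Lambda$ to these $2^S+2$ sequences, with both signs and with every $\lambda=2^{-i}\in[1/T,1]$. The total failure probability is at most $Te^{-L}$. One such $\lambda$ lies in $[\frac12\sqrt{\Lambda/(\vartheta M)},\sqrt{\Lambda/(\vartheta M)}]$, so each deviation is at most $3\sqrt{\vartheta M\Lambda}$. Hence
$$\sum w_tZ_t\ge\vartheta M/2,\qquad\Big|\sum w_tZ_t(f_t-\bar f)\Big|\le\vartheta W+3\sqrt{\vartheta M\Lambda}.$$
Dividing gives the claim. $\square$

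**Proof of Lem. 2.** Let $M_t^+$ be the counter just after step $t$. If $M_{(t)}\ge1$, the epoch rule gives $M_t^+\le3M_{(t)}$. Otherwise $M_t^+<3$, so $\mathrm{rad}(M_t^+,W)=1$. In both cases $\mathrm{rad}(M_{(t)},W)\le3\,\mathrm{rad}(M_t^+,W)$. The radius is nonincreasing in its first argument, so the sum is at most
$$3\int_0^M\mathrm{rad}(y,W)\,dy\le36\sqrt{\Lambda M/\vartheta}+6W\ln T.\qquad\square$$

## B. Analysis of a trial (proof of Lem. 6)

We let the trial run for $T$ steps without its failure rule, and show that the deficit never exceeds $R-1$. Write $X=B+B_0$. The proof uses $2SA$ instances of Lem. 1 and $2d+3$ instances of (6) and (7). We work on the event that they all hold, which has the stated probability.

### B.1 Audits dilute the corruption

Fix a cell $e$. Suppose that the $i$-th audit has level $n$ and is launched at time $t$. Let $I_i=[t,t+2n)\cap[1,T]$, and let $e_i$ be the cell drawn. The weighted corruption that this audit adds to the data of $e$ is at most
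$$Y_i=\frac{\mathbb 1\{e_i=e\}}{4d\omega_e}\sum_{\tau\in I_i}\varepsilon_\tau\ \le\ \bar n .$$
Because the schedule is fixed, the mean of $Y_i$ given everything before the draw is $\frac1{4d}\sum_{\tau\in I_i}\varepsilon_\tau$. Audits of level $n$ are launched at least $n$ steps apart, so each time lies in at most $2\log_2\bar n$ of the windows $I_i$.

Applying (6) to $Y_i/\bar n$ gives $\sum_iY_i\le B'$. By Lem. 1, $\|\widetilde m-m\|\le\rho_e$ on every cell in every epoch. The same argument with $\varepsilon_\tau$ replaced by $1$ gives $M_e\le3LT/d$.

### B.2 Summing the errors

Let $\eta_t$, $b_t$ and $u_t$ be the values at $(s_t,\bar a_t)$ of $\|\widehat m-m\|$, of $b$, and of the bonus $u^e$ of the current run. Let $W_e$ be the total corruption over all visits to $e$, so that $\sum_eW_e\le B$.

By Lem. 1, a step visiting $e$ has $\eta_t\le\mathrm{rad}(N_e,W_e)$. Lem. 2 and the Cauchy–Schwarz inequality give
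$$\sum_t\eta_t\le36\sqrt{2SLdT/\vartheta}+6LB\le36LX.$$
Using also (3), (4) and $d\beta\le kB$, we obtain $\sum_tb_t\le144\,kcLX$.

Let $\omega_e$ now denote its final value. Every audited visit to $e$ had weight at least $1/(4d\omega_e)$, and $\sum_e\omega_e\le1$ by construction. By Lem. 2 and $dB'\le2LX$,
$$\sum_tu_t\le4kc\sum_e4d\omega_e\Big(36\sqrt{\tfrac{6SL^2T}{d\vartheta}}+6LB'\Big)\le264\,kcL^2X.$$

Suppose that step $t$ has index $i$ in Run$(e,\cdot)$, and let $(r,p)$ be the nominal model of $(s_t,\bar a_t)$. Define
$$\xi_t=r+p^{\mathsf T}v^e_{i-1}-r_t-v^e_{i-1}(s_{t+1}),\qquad\xi'_t=p^{\mathsf T}D^e_{i-1}-D^e_{i-1}(s_{t+1}).$$
Both are bounded by $2U$ in absolute value and have conditional mean at most $2U(\varepsilon_t+\theta)$. By (7), their partial sums are at most $2U(B+\theta T+2L\sqrt T)\le12\,kcLX$. Note that $\xi'_t=0$ in main runs.

Call a run *interrupted* if it is stopped by the end of an epoch or by the time up to which we sum. Each of the $2d$ counters ends at most $\log_2T+2$ epochs, so there are at most $dL$ interrupted runs. Adding these bounds, at all times
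$$\sum_t(b_t+u_t+2U\eta_t)+\max\Big\{\sum_t\xi_t,\sum_t\xi'_t\Big\}+UdL\ \le\ E.\tag{8}$$

### B.3 Counting the audits

By Lem. 5 and (2), every step of Run$(e,\cdot)$ satisfies
$$D^e_i(s_t)\le u_t+2U\eta_t+\xi'_t+D^e_{i-1}(s_{t+1}).$$
The last term vanishes when the run completes. It also vanishes when the run stops at a zero value, since $0\le D^e\le v^e$. At an interruption it is at most $U$.

Let $D^e_{(i)}$ and $\omega_{e,(i)}$ be the values at the launch of the $i$-th audit. Telescoping and (8) give $\sum_iD^{e_i}_{(i)}\le E$, where an audit that draws no cell contributes zero. By (6),
$$\sum_i\sum_e\omega_{e,(i)}D^e_{(i)}\le2E+4UL\le3E.$$
The total weight starts at $1/4$, and the proposed updates increase it by at most $3E/(4E)$. So no update is ever skipped.

Choose a set $K$ of $k$ cells that contains every heavy cell holding a pair $(s,\pi^*(s))$. Lem. 4 applies with this same $K$ in every epoch. At the launch of an audit of level $n$ we have $v^0_{2n}(s_t)<c$, while $h^*\ge2c$. Hence $\sum_{e\in K}D^e_{(i)}\ge kc$.

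Since $\ln(1+y)\ge y/2$ on $[0,1]$, after $J$ updates
$$k\ln(4d)\ \ge\ \sum_{e\in K}\ln(4d\omega_e)\ \ge\ \frac1{8E}\sum_{i\le J}\sum_{e\in K}D^e_{(i)}\ \ge\ \frac{Jkc}{8E}.\tag{9}$$
Therefore at most $\bar J=1+8E\ln(4d)/c$ audits are launched.

### B.4 Bounding the deficit

A step is taken only when $v^e_i(s_t)>0$, and then $v^e_i(s_t)\le q^e_i(s_t,\bar a_t)$. By (2),
$$\bar g-r_t\le b_t+u_t+2U\eta_t+\xi_t+v^e_{i-1}(s_{t+1})-v^e_i(s_t).$$
The value terms telescope over a run. Their sum is at most:

- $0$ for a run stopped at a zero value;
- $2c$ for a completed main run;
- $3c$ for a completed audit run;
- $U$ for an interrupted run.

At most $T/\bar n\le2\sqrt{dT}$ main runs of length $\bar n$ complete. A completed main run of length $n<\bar n$ starts fewer than $n$ steps after the launch of an audit of level $n$. Two such runs start at least $n$ steps apart, so they correspond to different audits. By (8), the deficit is always at most
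$$E+4c\sqrt{dT}+5c\bar J\le9EL\le R-1.\qquad\square$$

## C. Regret analysis of AUDIT (proof of Thm. 7)

Every trial takes at least one step, so there are at most $T$ trials in total. A union bound over them, and over the $O(\log^2T)$ uses of (6) and (7) below, has total failure probability at most $\delta$.

### C.1 Unknown gain

Define Search$(y,\lambda)$ as follows. Execute Trial$(y,B)$ for $\lceil2R/\lambda\rceil$ steps, and return if it fails. Otherwise call Search$(y+\lambda/2,\lambda/2)$ and then Search$(y,\lambda/2)$. Let Base$(B)$ be Search$(0,1)$. It never returns, because a trial with target $0$ cannot fail.

**Lemma 10.** *Let $\kappa=6000\,kcL^4$. If $C\le B$, then, outside the failure events above, Base$(B)$ satisfies $|\Delta(t)|\le\kappa(B+B_0)$ for all $t\le T$.*

*Proof.* The deficit of any trial is always at most $R$. By Lem. 6, trials with $y\le g^*$ do not fail.

Call $(y,\lambda)$ *high* if $y\ge g^*+\lambda$. We claim that a high call, together with its descendants, has regret at most $R$ at every time. This holds while its own trial runs. If that trial completes, its regret is at most $R-2R$. Its two children are high, and by induction on the finite call tree they add at most $2R$.

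At each depth, at most one call has $g^*<y<g^*+\lambda$, and its trial has regret at most $R$.

A call with $y\le g^*$ never returns, so there is at most one such call per depth. It satisfies $g^*\le y+\lambda$, because a lower half is entered only after the upper half has returned. Its trial therefore has regret at most $R+\lambda\lceil2R/\lambda\rceil\le4R$.

The depth is at most $\log_2T$. Charging each maximal high call to its parent gives
$$\Delta(t)\le12R(\log_2T+1)\le2RL=\kappa(B+B_0).$$
In the other direction, (1), (2) and (7) give $-\Delta(t)\le c+2cB+4cL\sqrt T$. $\square$

### C.2 Unknown budget

AUDIT proceeds in stages with guesses $B=B_0,2B_0,4B_0,\dots$. A stage starts $I=\lceil\log_2T\rceil$ fresh copies of Base$(5LB)$ and cuts time into blocks of length $n_0=\lceil\sqrt T\rceil$. Each block is assigned independently to copy $i\ge2$ with probability $2^{-i}$, and to copy $1$ otherwise.

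Let $n_i$ and $Y_i$ be the number of steps and the total reward of copy $i$ so far, and let $\bar R=6\kappa LB$. The stage ends when no $g\in[0,1]$ satisfies $|n_ig-Y_i|\le\bar R$ for all $i$.

A copy treats its blocks as one trajectory, in which the last transition of each block has $\varepsilon_t=1$. Given the past at the start of the stage and the assignment, its schedule is fixed.

Suppose that the assignment probability of a copy is at most $B/C$. Then (6) and $B\ge\sqrt T$ bound its total corruption by
$$\tfrac32B+2n_0L+\sqrt T+1\le5LB.$$
By Lem. 10, such a copy satisfies $|n_ig^*-Y_i|\le\bar R$ throughout. In particular, a stage with $B\ge C$ never ends.

In any stage, let $j\ge2$ be minimal with $2^{-j}C\le B$. Then $j\le I$ and $2^j\le4+2C/B$. After $t$ steps of the stage, (6) applied to the completed blocks gives $t\le2^j(2n_j+5Ln_0)$. While some $g$ passes the test, we have $n_j|g^*-g|\le2\bar R$. The regret of the stage is then at most
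$$I\bar R+t\,|g^*-g|\le I\bar R+2^j(4\bar R+5Ln_0)=O\big(\kappa L^2(B+C)\big).$$
The step that ends the stage adds at most $1$. There are at most $L$ stages, all with $B\le\max\{B_0,2C\}$. The total regret is $O(\kappa L^3(B_0+C))$. $\square$

## D. Lower bounds (proof of Thm. 3)

### D.1 A general construction

Consider layers $\mathcal X_1=\{o\},\mathcal X_2,\dots,\mathcal X_H$ with reward $1$, and a kernel $\bar p$ from each layer to the next. Add a path $z_1\to\dots\to z_H$ with reward $0$. Let $\chi=H/c\le1/2$.

In the *reference* MDP, a pair in layer $H$ leads to $z_1$ with probability $\chi$ (a *catastrophe*) and to $o$ otherwise. State $z_H$ leads to $o$ with probability $\chi$ and to $z_1$ otherwise. The process starts in $z_1$. Time thus splits into $N=T/H$ *cycles*, which are *good* if they start in $o$ and *bad* otherwise.

A *secret* marks some states of the layers, including $o$, and at least one pair at each marked state. No other pair is marked. In layers $i<H$ we require that:

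- a marked pair leads under $\bar p$ only to marked states;
- an unmarked pair leads to a marked state with probability at most $\alpha<1$.

A good cycle is *pure* if all its pairs are marked.

**Lemma 11.** *Suppose that, for a random secret, every possible good cycle is pure with probability at most $\nu\le1/8$. Let $B\ge2H$ and*
$$\gamma=\min\Big\{\frac12,\ \frac{cB}{128\,\alpha HT},\ \sqrt{\frac{c}{128\,\nu T}}\Big\}.$$
*Then every algorithm has $\mathbb E\,\Delta(T)\ge3\gamma T/32$ on some instance with $sp\{h^*\}\le c$ and $C\le B$.*

*Proof.* **The nominal MDP.** Marked pairs of layer $H$ have catastrophe probability $\chi(1-\gamma)$. Let $\phi=\chi\gamma/(1-\chi+\chi\gamma)\le2\chi\gamma$, so that
$$\phi+(1-\phi)\chi(1-\gamma)=\chi .$$
Consider an unmarked pair in a layer $i<H$ that reaches marked states with probability $\mu\le\alpha$. Set $\psi(s')=\phi$ on marked states, and $\psi(s')=\phi(\alpha-\mu)/(1-\mu)$ on the others. Then $\sum_{s'}\bar p(s')\psi(s')=\alpha\phi$. The nominal transition of this pair is $\bar p(1-\psi)/(1-\alpha\phi)$, and its *attack* transition is $\bar p\psi/(\alpha\phi)$. Everything else is as in the reference MDP.

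Every policy returns to $o$, so the nominal MDP is unichain and hence weakly communicating. Playing marked pairs is optimal, which gives
$$g^*=\frac1{2-\gamma}\ge\frac12+\frac\gamma4.$$
Equation (1) is solved by $h(z_i)=(i-1)g^*$ and, for $s\in\mathcal X_i$, by
$$h(s)=(H-i+1)(1-g^*)+(1-\chi_s)g^*c .$$
Here $\chi_s\in[\chi(1-\gamma),\chi]$ is the least achievable probability of a catastrophe in the current cycle. These values lie in $[0,g^*c]$, so the span is at most $c$.

**The adversary.** Draw independent bits $\zeta_t$ of mean $\alpha\phi$ in advance. At an unmarked pair in a layer $i<H$, use the attack transition if $\zeta_t=1$. At a marked pair of layer $H$ in an impure cycle, force a catastrophe if $\zeta_\tau=1$, where $\tau$ is the last step of the cycle at which the pair was unmarked. Do nothing otherwise.

This needs $\varepsilon_t=1$ only when $\zeta_t=1$ and at the last step of the same cycle. So the bits determine the schedule.

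Averaged over its bit, an unmarked pair has transition $\bar p$. Given that it leads to a marked state, its bit equals $1$ with probability $\phi$. The marked steps that follow reveal nothing about this bit. Hence an impure cycle ends in a catastrophe with conditional probability exactly $\chi$. The learner's observations thus follow the reference MDP, except at the last step of a pure cycle.

**Pure cycles are rare.** Each such last step contributes at most $4\chi\gamma^2$ to the Kullback–Leibler divergence of the reference law from the corrupted law. Under the reference law, the expected number of pure cycles, averaged over the secret, is at most $\nu N$.The average divergence is therefore at most $4\gamma^2\nu T/c$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/8$. So, under the corrupted law, the expected number of pure cycles is at most $N(\nu+1/8)\le N/4$.

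**The budget.** Disable the adversary in every cycle before which more than $B-H$ corruption has been scheduled. This ensures $C\le B$. By Markov's inequality, some cycle is disabled with probability at most $4\alpha\phi T/B\le1/16$. The expected number $N'$ of cycles that are pure or disabled is thus at most $5N/16$.

**The regret.** Let $N_g$ and $N_b$ be the expected numbers of good and bad cycles. The expected number of catastrophes is at least $\chi N_g-\chi\gamma N'$. Since the process starts in $z_1$, it is at most the expected number $\chi N_b$ of exits from the bad path. Hence $N_g\le(N+\gamma N')/2$, and
$$\mathbb E\,\Delta(T)=Tg^*-HN_g\ \ge\ \frac{\gamma T}4-\frac{\gamma HN'}2.\tag{10}$$
This is at least $3\gamma T/32$. By averaging, we can fix a secret and a sequence of bits for which the bound holds. $\square$

### D.2 The three families

Thm. 3 follows by applying Lem. 11 to the following constructions.

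**Family 1.** This is Example 1, with $\mathcal X_2=\mathbb F_q^2$. The secret is a uniform polynomial $f^*$ and an independent uniform action $a^*$. We mark $o$, the graph of $f^*$, the pair $(o,f^*)$, and the action $a^*$ on the graph. Then $\alpha=j/q$ and $\nu=A^{-2}$.

**Family 2.** Take $Q$ distinct polynomials of degree at most $2$, where $Q\in[q^2G/2,q^2G]$ is a power of two. The first $\log_2Q$ binary actions name a polynomial $f$, and the state records the prefix. The last of these actions leads to a uniform point $(x,f(x))$. The next $\log_2G$ actions spell a word, and the state records the point and the prefix.

The secret is a uniform polynomial and a uniform word. We mark the prefixes of the polynomial's name, the prefixes of the word at points of its graph, and the actions that extend them correctly. Then $H=\log_2(QG)$, $S=\Theta(q^2G)$, $\alpha=2/q$ and $\nu=1/(QG)$.

**Family 3.** This construction uses the soundness argument of the sum-check protocol (Lund et al., 1992). States of layers $i\ge2$ are triples $(x,y,v)\in\mathbb F_q^3$, and $o=(0,0,0)$. Actions are univariate polynomials $a$ of degree at most $j$ with $a(0)=0$.

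Fix disjoint sets $J_1,\dots,J_{2j}\subset\mathbb F_q\setminus\{0\}$ of size $\lfloor(q-1)/(2j)\rfloor$. In an odd layer $i\le2j$, draw $x'$ uniformly from $J_i$ and move to $(x',y,v+a(x')-a(x))$. In an even layer, do the same with the coordinate $y$.

The secret is a uniform polynomial $f$ of degree at most $j$ in each of its two variables, with $f(0,0)=0$. A state is marked if $v=f(x,y)$. Its marked action is the one that agrees, up to a constant, with the restriction of $f$ to the current line. In layer $H$, all actions at marked states are marked.

An unmarked pair reaches a marked state only at a root of a nonzero polynomial of degree at most $j$. So $\alpha=j/|J_1|=O(j^2/q)$.

A pure cycle determines the restrictions of $f$, up to constants, to $j$ distinct horizontal lines. These restrictions are independent and uniform, so $\nu\le A^{-j}$. $\square$

## E. Other adversaries

**Proof of Cor. 8.** Use Def. 2 with $c=H$, $\bar g=0$, $v_0^e=0$ and horizon $H$, and replace $\bar n$ by $H\le\sqrt{T/d}$ in $B'$. Refresh the estimates before every episode. Treat each episode as one audit that is never stopped early, and follow the main problem when no cell is drawn. All $q^e_n$ are nonnegative, so $v_n^e\le\max_aq_n^e$ everywhere.

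The corruption of an episode is chosen before its cell is drawn, so App. B.1 still applies. So do (8) and the bound on the total weight. The proof of Lem. 4, with the optimal $n$-step values $V_n^*$ in place of $h^*$, gives
$$V^*_H-v^0_H\le\tfrac1k\textstyle\sum_{e\in K}D_H^e .$$
By the first two inequalities of (9), the right-hand side, evaluated at the initial states, sums over episodes to at most $8E\ln(4d)$. As in App. B.4, the total reward is at least the sum of the initial values $v^{e_i}_H\ge v^0_H$, minus $E$. The regret is therefore $O(EL)$. $\square$

**Proof of Prop. 9.** *Upper bounds.* Use Base$(B)$ with $k=1$, $\beta=B$ and $E=300\,cL^2(dB+B_0)$. Take the state design for the first row and the pair design for the second.

In both cases $\varepsilon_t$ is $\mathcal F_t$-measurable, so Lem. 1 holds. No cell is heavy, so $b\ge2c\|\widehat m-m\|$ everywhere. When $\bar g\le g^*$, induction gives $v^0_n\ge h^*$, and no audit is launched. The arguments of App. B.2, B.4 and C.1 then give regret $\widetilde O(c(dB+B_0))$.

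*Lower bounds.* Use the reference MDP of App. D.1 with $H=2$, where the actions at $o$ lead deterministically to $S-3$ leaves. The secret is uniform among $n'$ candidates. These are the $S-3$ leaves for the first row, and the $(S-3)A$ leaf-action pairs for the second. The nominal catastrophe probability at the secret is $\chi(1-\gamma)$, where $\gamma=\min\{1/2,\,cn'B/(4T)\}$.

At each visit to the secret, the adversary spends $\varepsilon_t=\chi\gamma$ to restore the probability $\chi$, for as long as its budget allows. Until it runs out, the observations follow the reference MDP. Under that law the expected total demand is at most $\gamma T/(cn')\le B/4$, so the budget runs out with probability at most $1/4$. Inequality (10) holds with $N'\le N/4$ and gives $\mathbb E\,\Delta(T)\ge\gamma T/8$. $\square$
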